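\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dz}{\mathrm{dz}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oC}{\overline{\mathcal{C}}}
\newcommand{\oD}{\overline{\mathcal{D}}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1:}\ }

\title{An elementary stability proof for linear control\\ with transmission-lazy sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forni, Galeani, Ne\v{s}i\'c and Zaccarian studied an exponentially stable linear feedback loop whose measurements are sent over a digital channel, under a synchronous or an asynchronous event-triggered policy with a dwell time. We replace their stability proofs by a single elementary argument, which covers both policies, with state feedback or with a convergent linear observer. For every dwell time below an explicit bound, the synchronous policy gives global exponential stability, with no rank condition on the input matrix $B$. The asynchronous policy does so if $B$ has full column rank or $CB\neq0$, where $C$ is the output matrix. In the remaining asynchronous case we show that the original claim of asymptotic stability is false.
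\end{abstract}

\section{Introduction}

Event-triggered control saves bandwidth by sending a measurement only when a test on the current state calls for it \cite{Tabuada}. If sensors act independently, or if only outputs are measured, such a test may fire arbitrarily often. A common remedy is to keep each sensor silent for a fixed dwell time after every transmission \cite{Abdelrahim,Dolk,Selivanov,Tallapragada}. The stability analysis must then account for intervals on which a test is violated and the sensor is not allowed to react.

Such loops are conveniently written as hybrid systems \cite{Goebel}. In that setting, Forni, Galeani, Ne\v{s}i\'c and Zaccarian \cite{Forni} inserted \emph{transmission-lazy sensors} into an exponentially stable linear loop and proposed two policies:
\begin{itemize}
\item a \emph{synchronous} policy, in which all sensors share one test and one timer;
\item an \emph{asynchronous} policy, in which every sensor has its own test and its own timer.
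\end{itemize}
Their Theorems 1--3 state that, for sufficiently small timer parameters, both policies give global asymptotic stability, whether the sensors read the state or an observer estimate.\footnote{All numbering and all comments refer to the arXiv version of \cite{Forni}.} They also state global exponential stability when the input matrix $B$ has full column rank. For each of the four loops, the proof bounds the derivative of a Lyapunov function by a semidefinite expression and applies a hybrid invariance principle. It then uses an observability test and the exponential stability theorem of \cite{Teel}.

The contribution of this paper is one short proof for all four loops, which needs none of these three tools. Call a sensor \emph{waiting} if its timer $\tau_i$ does not exceed the dwell time $\Delta$. The proof has two steps.
\begin{itemize}
\item If the errors of the waiting sensors are replaced by zero, the policy makes a fixed quadratic function decrease. Restoring these errors costs one cross term.
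\item Adding the squared errors with the weights $\max\{0,1-\tau_i/\Delta\}$ damps exactly the waiting errors, with gain $1/\Delta$. For small $\Delta$ this absorbs the cross term.
\end{itemize}
The outcome is a strict Lyapunov function. It gives exponential stability for every $B$ under the synchronous policy. Under the asynchronous policy it does so whenever $B$ has full column rank or $CB\ne0$, where $C$ is the output matrix. If both conditions fail, the asynchronous loop has constant solutions that contradict the asymptotic stability claimed in \cite{Forni}. Thus we prove Theorems 1--3 of \cite{Forni} in every case in which they are true.

As for earlier work, we know of no proof of these theorems other than the original one, but timer-dependent weights are well established. Weights that are affine in the timer are used for sampled-data systems in \cite{Fridman,Naghshtabrizi}. The closest constructions are those of \cite{Abdelrahim,Selivanov}, where, for other triggering rules, an extra term of the Lyapunov function is switched off once the dwell time is over. Our second step is a bare version of that idea, and our observer term is taken from \cite{Forni}. What we add is the first step, which reduces both policies, with any set of waiting sensors, to the same inequality.

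Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:model} recalls the model. Sections~\ref{sec:state} and~\ref{sec:output} state the results for state feedback and output feedback. Section~\ref{sec:proof} contains the stability proof, and Section~\ref{sec:example} the counterexample.

\section{Notation and preliminaries}
\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|X|_\cA$ for the distance from $X$ to a set $\cA$, and $(u,v)$ for the column vector that stacks $u$ and $v$. For $s\ge0$, the deadzone is $\dz(s):=\max\{0,s-1\}$.

Solutions of hybrid systems are understood as in \cite{Goebel}. A solution $X(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. It may flow while it lies in the flow set, and it may jump when it lies in the jump set. It is \emph{maximal} if it cannot be extended, and \emph{complete} if $t+j$ is unbounded on its domain. A compact set $\cA$ is \emph{globally exponentially stable} (GES) if all maximal solutions are complete and there are $k,\lambda>0$ such that every solution satisfies
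\begin{equation}
\label{eq:ges}
|X(t,j)|_\cA\le k\exp(-\lambda(t+j))\,|X(0,0)|_\cA
\end{equation}
on its domain. This implies global asymptotic stability.

\section{The transmission-lazy closed-loop system}
\label{sec:model}

Following \cite{Forni}, write the cascade of controller and plant as
\[
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\real^n,\quad u,y\in\real^q .
\]
The nominal loop is closed by $u=y$.

\begin{assumption}
\label{as:hurwitz}
The matrix $F_{11}:=A+BC$ is Hurwitz.
\end{assumption}

The transmission-lazy loop is closed by $u=\nu$, where $\nu$ holds the last transmitted samples and is constant during flows. Let $\xi$ be the state vector read by the sensors. For state feedback, $\xi=x$. Define
\[
e:=\nu-C\xi,\qquad z:=(\xi,e),\qquad
F:=\begin{bmatrix}F_{11}&B\\-CF_{11}&-CB\end{bmatrix}.
\]
There are $m$ timers $\tau_i$, nonnegative as in \cite[Eq.~(6)]{Forni}. Timer $i$ governs the block $e_i$ of $e=(e_1,\dots,e_m)$. In the synchronous case $m=1$ and $e_1=e$. In the asynchronous case $m=q$ and each $e_i$ is a scalar.

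A policy consists of parameters $0<\Delta<\rho$ and of closed sets $\oC_i,\oD_i$ with $\oC_i\cup\oD_i=\real^{n+q}$, for $i=1,\dots,m$. The closed loop is
\begin{subequations}
\label{eq:sys}
\begin{align}
&\dot z=Fz,\quad \dot\tau_i=1-\dz(\tau_i/\rho),
&&\text{if }\ \forall i\ \big(z\in\oC_i\text{ or }\tau_i\le\Delta\big),\label{eq:flow}\\
&e_i^+=0,\quad\tau_i^+=0\quad(i\in J),
&&\text{if }\ \exists i\ \big(z\in\oD_i\text{ and }\tau_i\ge\Delta\big).\label{eq:jump}
\end{align}
\end{subequations}
Here $J$ is a nonempty set of indices that satisfy the condition in \eqref{eq:jump}, and all other variables are unchanged at a jump. The rule that selects $J$ plays no role, so simultaneous transmissions may be modeled by one jump or by several. The set to be stabilized is
\[
\cA:=\{0\}\times[0,2\rho]^m\subset\real^{n+q}\times\real^m .
\]

\section{State feedback}
\label{sec:state}

Both policies of \cite{Forni} use a scalar $\gamma_x>0$ and symmetric positive definite matrices $P_1,Q\in\real^{n\times n}$ and $P_2\in\real^{q\times q}$ such that
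\begin{equation}
\label{eq:lyap}
F_{11}^TP_1+P_1F_{11}\le-Q .
\end{equation}

\subsection{The synchronous transmission policy}

\noindent\textbf{(S1)} Let \eqref{eq:lyap} hold with $\gamma_xI<Q$, and set $V(z):=\frac12(\xi^TP_1\xi+e^TP_2e)$.

\smallskip
\noindent\textbf{(S2)} With an arbitrary $\gamma_e>0$, let
\begin{align*}
\oC_1&:=\{z:\ \langle\nabla V(z),Fz\rangle\le-\gamma_x|\xi|^2\ \text{ and }\ |e|\le\gamma_e|\xi|\},\\
\oD_1&:=\{z:\ \langle\nabla V(z),Fz\rangle\ge-\gamma_x|\xi|^2\ \text{ or }\ |e|\ge\gamma_e|\xi|\}.
\end{align*}

\begin{theorem}
\label{thm:sync}
Under Assumption~\ref{as:hurwitz}, \textbf{(S1)} and \textbf{(S2)}, there is $\Delta^*>0$ such that $\cA$ is GES for \eqref{eq:sys} whenever $0<\Delta<\Delta^*$ and $\rho>\Delta$.
\end{theorem}

This contains \cite[Theorem 1]{Forni}. It also removes the rank condition on $B$ and the requirement that $\rho$ be small. An explicit value of $\Delta^*$, which we have not tried to optimize, is given in \eqref{eq:Delta}.

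\subsection{The asynchronous transmission policy}

\noindent\textbf{(A1)} Let \eqref{eq:lyap} hold with $\gamma_xI<\epsilon Q$ for some $\epsilon>0$, and let $P_2=\diag(p_1,\dots,p_q)$. Take weights $\alpha_i>\epsilon$ with $\sum_{i=1}^q\alpha_i=1$.

\smallskip
\noindent\textbf{(A2)} With $a:=2|P_1B|$, $b:=2|CF_{11}|$ and $c:=2|CB|$, let $\oC_i$ be the set of $z$ such that
\begin{equation}
\label{eq:test}
-\alpha_i\xi^TQ\xi+(a+bp_i)|\xi||e_i|+cp_ie_i^2\le-\gamma_x|\xi|^2 ,
\end{equation}
and let $\oD_i$ be defined in the same way with $\ge$ in place of $\le$.

\begin{theorem}
\label{thm:async}
Under Assumption~\ref{as:hurwitz}, \textbf{(A1)} and \textbf{(A2)}, the following hold for \eqref{eq:sys}.
\begin{enumerate}
\item[(i)] If $CB\ne0$ or $B$ has full column rank, there is $\Delta^*>0$ such that $\cA$ is GES whenever $0<\Delta<\Delta^*$ and $\rho>\Delta$.
\item[(ii)] Otherwise, $\cA$ is not asymptotically stable for any $0<\Delta<\rho$.
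\end{enumerate}
\end{theorem}

Item (i) contains the exponential stability claim of \cite[Theorem 2]{Forni} in full. It contains the asymptotic stability claim except in case (ii), where that claim is false. The original proof divides by $c$, and so tacitly assumes $CB\neq0$.

\section{Output feedback}
\label{sec:output}

Suppose now that the sensors test and sample the state $\xi=\hat x$ of the observer
\[
\dot{\hat x}=A\hat x+B\nu+L(y-C\hat x).
\]
With $\eta:=x-\hat x$, the map $(x,\hat x,\nu)\mapsto(z,\eta)$ is linear and invertible, so it preserves GES. In these coordinates the loop is \eqref{eq:sys} with $\dot z=Fz$ replaced by
\begin{equation}
\label{eq:obs}
\dot z=Fz+G\eta,\qquad\dot\eta=H\eta,\qquad
G:=\begin{bmatrix}LC\\-CLC\end{bmatrix},\qquad H:=A-LC,
\end{equation}
and with $\eta^+=\eta$ at jumps. The set $\cA$ now also requires $\eta=0$.

\begin{theorem}
\label{thm:output}
If $H$ is Hurwitz, then Theorems~\ref{thm:sync} and~\ref{thm:async}, under their respective hypotheses, also hold for the observer-based loop. The bound $\Delta^*$ can be taken equal to that for state feedback, independently of $L$.
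\end{theorem}

This gives \cite[Theorem 3]{Forni}, with the same exception as above. In \cite{Forni} the matrix of the estimation error appears both as $A-LC$ and as $A+LC$. We use only that this matrix is Hurwitz, so the sign convention is immaterial.

\begin{remark}[Comparison with related proofs]
The proofs in \cite{Forni} weight the errors by $\exp((2\rho-\tau_i)\lambda)$. This weight still differs from one after the dwell time, so it perturbs the inequality enforced by the test. A second flow estimate and a joint choice of $\lambda$ and $\rho$ are then needed. The term that we add is zero after the dwell time, so neither is needed here.

The arguments of \cite{Tabuada,Tallapragada} compare an error-to-state ratio, starting from a reset, with the solution of a Riccati equation. In \eqref{eq:sys} the initial errors are arbitrary, and a sensor may be waiting with $\xi=0$ and $e_i\ne0$, where that ratio is undefined. The weights in \cite{Abdelrahim,Dolk} also solve Riccati equations, following \cite{Carnevale}, while \cite{Selivanov} uses an integral functional and linear matrix inequalities. These works design their own triggering rules and aim at large dwell times. For the statements above, completing a square is enough.
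\end{remark}

\section{Proof of the stability results}
\label{sec:proof}

We prove Theorem~\ref{thm:sync}, Theorem~\ref{thm:async}(i) and their counterparts in Theorem~\ref{thm:output} together. The proof is written for the observer-based loop. For state feedback, delete $\eta$ and every term that contains it.

Let $w$ collect the errors of the waiting sensors, and let $\bar z$ be $z$ with these errors erased:
\[
w_i:=\begin{cases}e_i&\text{if }\tau_i\le\Delta,\\0&\text{if }\tau_i>\Delta,\end{cases}
\qquad \bar e:=e-w,\qquad\bar z:=(\xi,\bar e).
\]
Then $|z-\bar z|=|w|\le|z|$ and $|\bar z|\le|z|$. Call a point \emph{degenerate} if the policy is asynchronous, $c=0$ and $\xi=0$.

\begin{lemma}
\label{lem}
Under the hypotheses of Theorem~\ref{thm:sync} or of Theorem~\ref{thm:async}(i), there are $\mu>0$ and $P=P^T>0$, independent of $\Delta$, $\rho$ and $L$, such that $P$ is block diagonal with respect to $(\xi,e_1,\dots,e_m)$ and
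\begin{equation}
\label{eq:key}
2\bar z^TPF\bar z\le-\mu|\bar z|^2
\end{equation}
at every nondegenerate point of the flow set.
\end{lemma}

\begin{proof}
\emph{Synchronous policy.} Take $P:=\frac12\diag(P_1,P_2)$ and $\mu:=\gamma_x/(2+\gamma_e^2)$. If $\tau_1>\Delta$, then $\bar z=z\in\oC_1$, so $2\bar z^TPF\bar z\le-\gamma_x|\xi|^2$ and $|\bar z|^2\le(1+\gamma_e^2)|\xi|^2$. If $\tau_1\le\Delta$, then $\bar z=(\xi,0)$, so $2\bar z^TPF\bar z=\xi^TP_1F_{11}\xi\le-\frac12\gamma_x|\bar z|^2$. Both cases give \eqref{eq:key}.

\emph{Asynchronous policy.} The point $\bar z$ satisfies \eqref{eq:test} for every $i$. For $\tau_i>\Delta$ this is the flow condition, and for $\tau_i\le\Delta$ it follows from $\bar e_i=0$ and $\alpha_iQ>\gamma_xI$. Sum these inequalities, use $|\bar e|\le\sum_i|\bar e_i|$, and drop nonnegative terms to get
\begin{equation}
\label{eq:sum}
a|\xi||\bar e|+c\,\bar e^TP_2\bar e+\gamma_x|\xi|^2\le\xi^TQ\xi .
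\end{equation}
Hence $|\bar z|^2\le r|\xi|^2$ for a constant $r$. Indeed, if $c>0$, take $r:=1+|Q|/(c\min_ip_i)$. If $c=0$, then $B$ has full column rank, so $a>0$; since $\xi\ne0$, we can take $r:=1+|Q|^2/a^2$. Set $\mu:=\gamma_x/(2r)$, $\delta:=\mu/(2|F|)$ and $P:=\diag(P_1,\delta I)$. By \eqref{eq:lyap} and \eqref{eq:sum},
\[
2\bar z^TPF\bar z\le-\xi^TQ\xi+a|\xi||\bar e|+2\delta|F||\bar z|^2
\le-\gamma_x|\xi|^2+\mu|\bar z|^2\le-\mu|\bar z|^2 .\qedhere
\]
\end{proof}

\step{Lyapunov function}
define
\begin{equation}
\label{eq:Delta}
N:=F^TP+PF+\mu I,\qquad\kappa:=|N|+|F|,\qquad\Delta^*:=\mu/\kappa^2 .
\end{equation}
Fix $0<\Delta<\Delta^*$ and $\rho>\Delta$, and set
\[
\sigma:=\tfrac12(\mu-\kappa^2\Delta)>0,\qquad
\kappa_o:=|PG|+|G|,\qquad\gamma:=\sigma+\kappa_o^2/\sigma .
\]
Let $P_o=P_o^T>0$ solve $H^TP_o+P_oH=-I$, and consider
\[
W:=z^TPz+R+\gamma\,\eta^TP_o\eta,\qquad
R:=\sum_{i=1}^m\max\{0,1-\tau_i/\Delta\}\,|e_i|^2 .
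\]
The function $W$ is locally Lipschitz. Since $0\le R\le|z|^2$, there are $k_1,k_2>0$ such that
\begin{equation}
\label{eq:sandwich}
k_1|(z,\eta)|^2\le W\le k_2|(z,\eta)|^2 .
\end{equation}

\step{Lyapunov function at jumps}
a jump sets some blocks $e_i$ to zero. This cannot increase $z^TPz$, because $P$ is block diagonal. The corresponding terms of $R$ are zero after the jump, and the remaining terms of $W$ are unchanged. Hence $W^+\le W$.

\step{Lyapunov function on flows}
at a nondegenerate point, \eqref{eq:key} reads $\bar z^TN\bar z\le0$, so
\begin{equation}
\label{eq:restore}
2z^TPFz+\mu|z|^2=z^TNz\le(z-\bar z)^TN(z+\bar z)\le2|N||w||z| .
\end{equation}
Timers have unit speed on $[0,\rho]$, so each equals $\Delta$ at most once per flow interval. At all other times, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:ramp}
\dot R\le-\frac{|w|^2}{\Delta}+2|w||\dot e|
\le-\frac{|w|^2}{\Delta}+2|F||w||z|+2|G||z||\eta| .
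\end{equation}
Combining \eqref{eq:obs}, \eqref{eq:restore} and \eqref{eq:ramp}, and completing the square in each bracket, we obtain
\begin{align}
\dot W&\le-\mu|z|^2+\Big(2\kappa|z||w|-\frac{|w|^2}{\Delta}\Big)
+\Big(2\kappa_o|z||\eta|-\gamma|\eta|^2\Big)\notag\\
&\le-\mu|z|^2+\kappa^2\Delta|z|^2+\sigma|z|^2-\sigma|\eta|^2
\;=\;-\sigma|(z,\eta)|^2 .\label{eq:decay}
\end{align}

Degenerate points occur only when $c=0$, and then $B$ has a left inverse $B^\dagger$. On a flow interval, the zeros of $\xi$ at which $\dot\xi\ne0$ are isolated, so they form a set of measure zero. At the other zeros, $\dot\xi=0$ and $\dot e=-C\dot\xi=0$, so $\dot W\le-\gamma|\eta|^2$. At these times we also have $Be+LC\eta=\dot\xi=0$, so $|z|=|e|\le\ell|\eta|$ with $\ell:=|B^\dagger LC|$. Since $\gamma\ge\sigma$, inequality \eqref{eq:decay} holds there with $\sigma/(1+\ell^2)$ in place of $\sigma$.

\step{Exponential stability of the set $\cA$}
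by \eqref{eq:sandwich} and the preceding step, there is $\lambda_0>0$ such that $\dot W\le-2\lambda_0W$ almost everywhere on flows. As $W$ does not increase at jumps,
\[
|(z,\eta)(t,j)|\le\sqrt{k_2/k_1}\,\exp(-\lambda_0t)\,|(z,\eta)(0,0)| .
\]
A timer never leaves $[0,2\rho]$, and above $2\rho$ it obeys $\dot\tau_i=-(\tau_i-2\rho)/\rho$ until it is reset. Its distance to $[0,2\rho]$ is therefore at most $\exp(-t/\rho)$ times the initial distance. Every jump resets a timer, and two resets of the same timer are at least $\Delta$ apart. Thus $j\le m(1+t/\Delta)$, that is, $t\ge(t+j-m)/(1+m/\Delta)$. This turns the decay in $t$ into \eqref{eq:ges}.

Finally, a solution with bounded domain can be extended to its final time, because the flow map is globally Lipschitz. If the final point lies in the jump set, the solution can jump. Otherwise it can keep flowing, because the complement of the jump set is open in the state space and contained in the flow set. Hence maximal solutions are complete. \hfill$\square$

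\section{A counterexample in the remaining asynchronous case}
\label{sec:example}

We now prove Theorem~\ref{thm:async}(ii) and its counterpart in Theorem~\ref{thm:output}. Suppose that $CB=0$ and that $Bv=0$ for some $v\ne0$. The point
\[
\xi=0,\qquad e=v,\qquad\eta=0,\qquad\tau_1=\dots=\tau_q=2\rho
\]
is an equilibrium of the flow. It lies in the flow set, since $c=0$ and each test \eqref{eq:test} reads $0\le0$. Although a jump is also allowed there, staying at this point forever is a complete solution, at distance $|v|$ from $\cA$. As $v$ can be arbitrarily small, $\cA$ is not asymptotically stable. \hfill$\square$

\medskip
This case is compatible with all the other hypotheses. For instance,
\[
A=-I_2,\qquad B=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
C=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad L=0,\qquad v=\begin{bmatrix}1\\-1\end{bmatrix}
\]
give $CB=0$ and $Bv=0$, while $A+BC$ and $A-LC$ have $-1$ as their only eigenvalue.

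\begin{remark}
The policy is easy to repair. When $c>0$, Section~\ref{sec:proof} uses neither the identity $c=2|CB|$ nor the rank of $B$. If $c$ in \eqref{eq:test} is replaced by any positive number, the conclusion of Theorem~\ref{thm:async}(i) and its observer-based version therefore hold with no condition on $CB$ or on the rank of $B$.
\end{remark}

\section{Conclusions}

Erasing the errors of the waiting sensors reduces both policies of \cite{Forni} to one quadratic inequality, and a piecewise linear timer weight turns that inequality into a strict Lyapunov function. For a sufficiently small dwell time, with state feedback or a convergent observer, the synchronous policy always preserves exponential stability of the nominal loop. The asynchronous policy makes $\cA$ globally exponentially stable exactly when $CB\neq0$ or $B$ has full column rank.

\end{document}
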